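# No-Regret Learning from a Few Public Bits in Repeated Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits an auctioneer must publish so that the bidders in a repeated auction learn as fast as under full information. We consider convex markets for $q$ goods with bounded price impact, in which each bidder privately holds $K$ bid functions and plays for $T$ rounds. For $q\le 2$, one public bit per round gives every bidder the full-information regret $\sqrt{T\log K}$, up to a factor $\log T$. For $q\ge3$ and polynomially large strategy sets, the optimal regret with $\beta\ge1$ bits per round is $\Theta\big(T(\log K/(\beta T))^{1/q}\big)$, until it meets the full-information bound at about $T^{q/2-1}$ bits per round. With one bit and no limit on $K$, it is $\Theta(T^{1-1/(2q)})$. In contrast, exact marginal prices and allocations alone leave a worst-case regret of at least $T^{1-1/(q+2)}$, up to logarithms.

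## 1. Introduction

Electricity and reserve markets are cleared many times among the same suppliers. After each clearing the operator publishes data, ranging from a marginal price to complete aggregate curves (Abate et al., 2024). This choice determines how quickly the participants can learn to bid.

Learning is measured by regret against the best fixed bid. A bidder with $K$ bids has regret $O(\sqrt{T\log K})$ if she can evaluate all of them after each round (Freund and Schapire, 1997). The guarantee is $O(\sqrt{KT\log K})$ if she only sees her payoff (Auer et al., 2002). Karaca et al. (2019) showed that an announced marginal price narrows this gap, because it tells a losing bidder which other bids would have lost. For a bidder whose bids all win, their guarantee is the bandit one.

That work takes the announcement as given. We ask instead: *how much must the auctioneer announce, and what should it announce, to close the gap?* The auctioneer does not know which bids a participant is considering, and one message must serve everybody. Without structure the outlook is poor, since extracting $\beta$ bits from each utility vector leaves regret $\Omega(\min\{T,\sqrt{KT/\beta}\})$ (Shamir, 2014).

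We make three contributions. First, we propose a rule that publishes small random pieces of the market's price curve. From these pieces, every bidder can estimate the utility of each of her bids. Second, we prove a lower bound for all announcement rules, even those with unlimited memory that serve a single bidder. For large strategy sets the two bounds agree up to constants when $q\ge3$. At one bit per round and polynomial $K$, they agree up to logarithms when $q\le2$. Third, we show that with discrete bids the regret can be linear unless the total announcement is about as long as the strategy set.

Earlier work on auctions compares prescribed feedback models. Cesa-Bianchi et al. (2024) do so for first-price auctions. For uniform-price auctions of one good, regret $\tilde O(\sqrt T)$ is known when all bids, or all winning bids, are revealed (Brânzei et al., 2023; Potfer et al., 2024). Nisan and Segal (2006) count the bits needed to find an efficient allocation, whereas we count those needed to learn a profitable bid. Closest in technique is the work of Eldowa et al. (2026), who obtain $\sqrt T$ regret for Lipschitz bandits in dimension at most two from two queries per round. There the learner chooses the queries, and the dimension is that of the action set. Here the actions are arbitrary points of a function space, the sender does not know them, and the number of goods sets the rate.

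Section 2 introduces the model. Section 3 develops the announcement rule, and Section 4 establishes its optimality. Section 5 closes with open cases. The theorems are proved in the appendices.

## 2. Preliminaries

### 2.1 Repeated Auctions with Marginal Prices

We use the procurement model of Karaca et al. (2019), with $q$ goods and a finite set $\mathcal N$ of bidders. A *bid* is a continuous function $b:\mathbb X\to\mathbb R_+$ on a compact set $\mathbb X\subset\mathbb R^q_+$, with $0\in\mathbb X$ and $b(0)=0$. Bidder $\ell$ privately holds a strategy set $\{b^k_\ell\}_{k\in\mathcal K_\ell}$ of at most $K$ bids. One of them is her true cost $c_\ell$, whose domain contains those of the others.

In round $t$ each bidder submits a bid from her set. Given the profile $\mathcal B(t)=\{b_\ell\}_{\ell\in\mathcal N}$ and the market constraints $\mathbb S\subset\mathbb R^q_+$, the allocation solves
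$$
\min_x\ \sum_{\ell\in\mathcal N} b_\ell(x_\ell)\quad\text{s.t.}\quad \sum_{\ell\in\mathcal N}x_\ell\in\mathbb S. \tag{1}
$$

**Definition 1 (Price curve).** A pair $(y,p)\in\mathbb R^q\times\mathbb R^q$ belongs to the *price curve* $\mathcal G(\mathcal B)$ if there are $x_\ell\in\arg\max_x\,(p\cdot x-b_\ell(x))$, one for each bid in $\mathcal B$, with $y+\sum_\ell x_\ell\in\arg\min_{s\in\mathbb S}p\cdot s$.

Thus $p$ is a Lagrange multiplier of (1) when a quantity $y$ is injected for free. For $y=0$ it is the marginal price. Adding the optimality inequalities of two pairs on the same curve gives
$$
(y-y')\cdot(p-p')\le 0. \tag{2}
$$

Fix a bidder $\ell$, and let $\mathcal B_{-\ell}(t)$ be her opponents' bids. Unless stated otherwise, we assume the following for some $L\ge1$.

**Assumption 1.**

(i) Each bid of $\ell$ is $1/L$-strongly convex on a convex subset of $[0,1]^q$, and $c_\ell$ is $L$-Lipschitz.

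(ii) For every $t$ and $x\in[-1/L,1+1/L]^q$, exactly one price $P_t(x)$ satisfies $(x,P_t(x))\in\mathcal G(\mathcal B_{-\ell}(t))$. The map $P_t$ is $L$-Lipschitz with values in $[0,1]^q$.

Part (ii) bounds the bidder's price impact. Throughout, $C$ denotes constants depending only on $q$ and $L$, logarithms are natural, and $T,K\ge3$.

By (i), the supply $S_k(p)=\arg\max_x\,(p\cdot x-b^k_\ell(x))$ is single-valued and satisfies
$$
(S_k(p)-S_k(p'))\cdot(p-p')\ge |S_k(p)-S_k(p')|^2/L. \tag{3}
$$
In particular, it is $L$-Lipschitz. The marginal price under bid $k$ is the solution $\lambda_t^k$ of $\lambda=P_t(S_k(\lambda))$. It exists by Brouwer's theorem and is unique by (2) and (3).

At price $p$, the payment is $p\cdot S_k(p)$ under marginal pricing. Under pay-as-bid, the envelope theorem gives the payment
$$
b^k_\ell(S_k(p))=p\cdot S_k(p)-\int_0^1p\cdot S_k(sp)\,ds. \tag{4}
$$
Let $U_k(p)$ be the payment minus $c_\ell(S_k(p))$. Under either rule, $U_k$ is bounded by $C$ and is $C$-Lipschitz on $[0,1]^q$.

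### 2.2 Announcements and Regret

**Definition 2 (Announcement rule).** A rule of *rate* $\beta\ge0$ publishes $\lfloor\beta t\rfloor-\lfloor\beta(t-1)\rfloor$ bits after round $t$. The bits may depend on $q,L,T,K,\mathbb S$, on random coins, and on all bids submitted so far. The rule is not given the strategy sets.

Besides these bits, the bidder observes her allocation, her payment and the marginal price exactly. Her opponents may react to everything that happened in earlier rounds.

**Definition 3 (Regret).** If the bidder submits $k(1),\dots,k(T)$, her regret is
$$
R_\ell(T)=\max_{k\in\mathcal K_\ell}\sum_{t=1}^TU_k(\lambda^k_t)-\sum_{t=1}^TU_{k(t)}(\lambda_t^{k(t)}).
$$

Let $\mathcal R(T,K,\beta)$ be the infimum, over rules of rate $\beta$ and bidding algorithms, of the worst-case expected regret under marginal pricing and Assumption 1.

## 3. No-Regret Learning from Public Bits

A bidder who knew the price curve could evaluate any bid by finding one point on it. She can locate this point from a small piece of a rounded curve, and such pieces are cheap to describe.

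### 3.1 Rounded Price Curves

Fix a round, drop the index $t$, and let $k_0$ be the submitted bid. Put $G=\mathcal G(\mathcal B)\cap([-1,1]^q\times[0,1]^q)$. By Definition 1, $(y,p)\in\mathcal G(\mathcal B)$ if and only if $(y+S_{k_0}(p),p)\in\mathcal G(\mathcal B_{-\ell})$. Hence the mismatch
$$
\rho_k(y,p)=|y+S_{k_0}(p)-S_k(p)|
$$
vanishes at the point $z^k=(S_k(\lambda^k)-S_{k_0}(\lambda^k),\lambda^k)$ of $G$. The set $G$ is common to all bidders, while the function $\rho_k$ is known to bidder $\ell$.

**Lemma 1.** *Every $z\in G$ satisfies $|z-z^k|\le C\rho_k(z)$.*

**Proof.** Let $z=(y,p)$, $x=S_k(\lambda^k)$, $x'=y+S_{k_0}(p)$ and $x''=S_k(p)$. Put $\delta=\rho_k(z)=|x'-x''|$ and $d=|x''-x|$.

If $\delta>1/L$, then $|p-\lambda^k|\le\sqrt q\le\sqrt qL\delta$. Otherwise Assumption 1(ii) gives $p=P(x')$, so $|p-\lambda^k|\le L(\delta+d)$. By (3), and by (2) for $\mathcal B_{-\ell}$,
$$
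d^2/L\le(x''-x)\cdot(p-\lambda^k)\le(x''-x')\cdot(p-\lambda^k)\le L\delta(\delta+d).
$$
Hence $d\le2L^2\delta$. In both cases $|p-\lambda^k|\le C\delta$. The $y$-components of $z$ and $z^k$ differ by at most $\delta+2L|p-\lambda^k|$. ∎

The *level-$j$ rounding* of a point rounds each coordinate down to a multiple of $2^{-j}$. Let $G^j$ be the level-$j$ rounding of $G$. Following Minty (1962), we index points by $\psi(y,p)=y-p$.

**Lemma 2.** *Let $G\subset[-1,1]^q\times[0,1]^q$ satisfy (2), let $0\le h\le j$, and let $W\subset\mathbb R^q$ be a cube of side $O(2^{h-j})$. Then $\{z\in G^j:\psi(z)\in W\}$ can be encoded in $O(j+2^{hq})$ bits.*

**Proof.** For $j-h\le i\le j$, let $A_i$ be the level-$i$ rounding of this set. Each element of $A_i$ is the rounding of some $z\in G$ with $\psi(z)$ within sup-distance $2^{-j}$ of $W$. Cover this enlarged cube by $O(2^{(i-j+h)q})$ cubes of side $2^{-i}$.

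By (2), $|\psi(z)-\psi(z')|\ge|z-z'|$ on $G$. So the preimage in $G$ of each small cube has diameter at most $\sqrt q\,2^{-i}$, and it has $O(1)$ level-$i$ roundings. Therefore $|A_i|=O(2^{(i-j+h)q})$.

Write $A_{j-h}$ out in $O(j+1)$ bits. Pass from $A_i$ to $A_{i+1}$ with $4^q$ bits per element, marking which refinements occur. These costs sum to $O(2^{hq})$. ∎

Put $C_1=(1+2L)\sqrt{2q}$, and call $z\in G^j$ a *candidate* if $\rho_k(z)\le C_12^{-j}$. Since $\rho_k$ is $(1+2L)$-Lipschitz, the rounding of $z^k$ is a candidate. Conversely, every candidate is the rounding of a point of $G$ with mismatch at most $2C_12^{-j}$. By Lemma 1, there is a constant $C_2\ge\sqrt{2q}$ with
$$
|z-z^k|\le C_22^{-j}\quad\text{for every candidate }z\in G^j. \tag{5}
$$
Let $z^k_j=(y_j^k,p^k_j)$ be the lexicographically first minimizer of $\rho_k$ on $G^j$. It is a candidate.

### 3.2 Announcement Rule and Bidding Algorithm

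Fix levels $0\le h\le J$ and a probability vector $(\pi_h,\dots,\pi_J)$. At level $j$, partition $[-2,2)^q$ into $2^{(j-h)q}$ equal half-open cubes, called *windows*. The auctioneer draws $j\sim\pi$ and then a uniform window $W$. It publishes $j$, $W$, and the list of all $z\in G^j$ with $\psi(z)$ within sup-distance $6C_22^{-j}$ of $W$.

Each level-$j$ window is revealed with probability $r_j=\pi_j2^{-(j-h)q}$. Unlike the revelation probabilities of Karaca et al. (2019), these numbers do not depend on anybody's bids.

Put $\Delta^k_h=U_k(p^k_h)$ and $\Delta^k_j=U_k(p^k_j)-U_k(p^k_{j-1})$ for $j>h$. The bidder uses the estimator
$$
\tilde{\mathbf u}[k]=\begin{cases}\Delta^k_j/r_j,&\text{if }\psi(z^k_j)\in W,\\ 0,&\text{otherwise.}\end{cases} \tag{6}
$$
Sampling one term of a telescoping sum comes from multilevel Monte Carlo (Rhee and Glynn, 2015). Related devices appear in online learning (Cesa-Bianchi et al., 2017; Eldowa et al., 2026).

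**Fact 1.** *The bidder can compute (6) from the message, for every $k$. Moreover, $|\mathbb E\tilde{\mathbf u}[k]-U_k(\lambda^k)|\le C2^{-J}$, and $|\Delta^k_j|\le C2^{-j}$ for $j>h$.*

**Proof.** She finds the first minimizer $z$ of $\rho_k$ in the list. She tests whether it exists, is a candidate, and has $\psi(z)\in W$.

If $\psi(z^k_j)\in W$, then $z=z_j^k$ and the test succeeds. If the test succeeds, then $|z-z^k_j|\le2C_22^{-j}$ by (5). As $\psi$ is $\sqrt2$-Lipschitz, $z^k_j$ is in the list, and so $z=z^k_j$.

Suppose the test succeeds and $j>h$. By (5), any point of $G^j$ that rounds to $z^k_{j-1}$ is within $4C_22^{-j}$ of $z^k_j$, so it is in the list. She therefore finds $z^k_{j-1}$ by minimizing $\rho_k$ over the level-$(j-1)$ rounding of the list.

Exactly one window per level contains $\psi(z_j^k)$. Thus $\mathbb E\tilde{\mathbf u}[k]=\sum_j\Delta^k_j=U_k(p^k_J)$, and both bounds follow from (5). ∎

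A message may take several rounds to transmit. We use blocks, and absorb the delay by interleaving two copies of the multiplicative weight update, as in Weinberger and Ordentlich (2002).

> **Algorithm 1.** Input: $h,J,\pi$, block length $B$, learning rate $\eta$.
>
> *Auctioneer.* After block $i$, draw one of its rounds uniformly, and draw $(j,W)$. During block $i+1$, publish the index of that round and the message for its price curve.
>
> *Bidder.* Start with uniform $\mathbf w_1,\mathbf w_2$. In each round of block $i$, draw a fresh bid from $\mathbf w_i$. When the message for block $i$ is complete, compute $\tilde{\mathbf u}_i$ by (6) and set $\mathbf w_{i+2}[k]\propto\mathbf w_i[k]\exp(\eta\tilde{\mathbf u}_i[k])$.

When $q\ge2$ and $\log K>\sqrt{\beta T}$, the bidder first discards near-duplicate bids, as specified in Appendix A.

**Theorem 1.** *Let $\beta\ge T^{-1/2}$ and $H=\min\{\log K,\sqrt{\beta T}\}$. With parameters depending only on $q,L,T,K,\beta$, Algorithm 1 has rate $\beta$. Under marginal pricing or pay-as-bid, it guarantees*
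$$
\mathbb E[R_\ell(T)]\le C\cdot\begin{cases}
\sqrt{(1+\beta^{-1}\log T)\,T\log K},&q=1,\\[2pt]
\sqrt{(1+\beta^{-1}\log^2T)\,TH},&q=2,\\[2pt]
\sqrt{TH}+T\big(H/(\beta T)\big)^{1/q},&q\ge3.
\end{cases}
$$

The proof is in Appendix A. The same bit stream serves every bidder who satisfies Assumption 1, however many there are. If all bidders satisfy it and use the algorithm at a fixed rate $\beta>0$, their empirical play approaches the set of coarse-correlated equilibria. The bidder never uses her allocation or the marginal price.

### 3.3 Auctions with a Single Good

In the single-good market of Karaca et al. (2019, §3.2), a simpler rule works if real numbers may be published. It needs no bound on price impact.

Let $\mathbb S=[Q,\infty)$ and let all bids be strongly convex. Write $Z_t(p)$ for the total supply at price $p$ minus $Q$. Take the least $p\ge0$ with $Z_t(p)\ge0$ as the marginal price, and suppose it is at most $1$ for every profile.

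**Proposition 1.** *Suppose that after each round the auctioneer draws $p$ uniformly from $[0,1]$ and publishes $(p,Z_t(p))$. Then every bidder satisfying Assumption 1(i) can achieve $\mathbb E[R_\ell(T)]\le C\sqrt{T\log K}$.*

**Proof.** We have $p<\lambda^k_t$ exactly when $Z_t(p)-S_{k(t)}(p)+S_k(p)<0$. So the bidder can compute $U_k(0)+U_k'(p)\mathbf 1\{p<\lambda^k_t\}$, which is defined almost surely. This estimator is bounded and has mean $U_k(\lambda^k_t)$. If $\log K\le T$, apply Lemma 3 of Appendix A with $\eta=\sqrt{\log K/T}/C$. Otherwise the bound is trivial. ∎

Writing profit as an integral along the offer curve follows Anderson and Philpott (2002).

## 4. Optimality of the Announcement Rule

### 4.1 Auctions with Convex Bids

An auctioneer could try to do better by summarizing many rounds, or by inferring a strategy set from past bids. The next theorem covers all such rules.

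**Theorem 2.** *For every $q$ there is a $T_0$ such that, for $L\ge16+\sqrt q$, $T\ge T_0$, $\beta\ge0$ and $K\ge T^2+\beta T$,*
$$
\mathcal R(T,K,\beta)\ge\frac1C\max\{\sqrt T,\ T\varepsilon_0\},
$$
*where*
$$
\varepsilon_0=\min\left\{\Big(\frac{\log K}{\beta T}\Big)^{1/q},\ (\log K)^{-1/q},\ \Big(\frac{(\log K)^{1-2/q}}{T}\Big)^{1/(q+2)}\right\}.
$$
*The first term is omitted when $\beta=0$. The bound holds with one opponent whose bids are i.i.d., strongly convex and increasing.*

The proof is in Appendix B. Combining the two theorems gives the exact order.

**Corollary 1.** *Under the conditions of Theorem 2, let $q\ge3$, $\beta>0$ and $H=\min\{\log K,\sqrt{\beta T}\}$. If $(H^2/T)^{2/(q+2)}\le\beta\le(T/H)^{q/2-1}$, then*
$$
\mathcal R(T,K,\beta)=\Theta\Big(T\big(H/(\beta T)\big)^{1/q}\Big).
$$
*In particular, for every $K\ge2T^2$,*
$$
\mathcal R(T,K,1)=\Theta\Big(T^{1-1/q}\min\{\log K,\sqrt T\}^{1/q}\Big).
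$$

**Proof.** The left inequality gives $\beta\ge T^{-2/5}$ if $H=\log K$, and $\beta\ge1$ otherwise. So Theorem 1 applies, and the right inequality makes its second term dominant.

For the lower bound, note that $\mathcal R$ is nondecreasing in $K$. Apply Theorem 2 to $K'=\min\{K,\lceil e^{\sqrt{\beta T}}\rceil\}$, which is at least $T^2+\beta T$ for large $T$. Here $\log K'=\Theta(H)$. The inequality $H^2\le\beta T$ and the left inequality make the first term of $\varepsilon_0$ the smallest, up to a constant. ∎

**Table 1.** Rates for $K=T^{q+2}$, up to logarithmic factors.

| | $q=1$ | $q=2$ | $q\ge3$ |
|---|---|---|---|
| Regret with prices and allocations only | $\ge T^{2/3}$ | $\ge T^{3/4}$ | $\ge T^{1-1/(q+2)}$ |
| Regret with one bit per round | $T^{1/2}$ | $T^{1/2}$ | $T^{1-1/q}$ |
| Bits per round for regret $T^{1/2}$ | $\le1$ | $1$ | $T^{q/2-1}$ |

For $q\ge2$, Theorem 1 attains the first row with only $T^{q/(q+2)}$ bits in total. In this worst-case sense, the entire history of exact prices and allocations is worth no more than that many public bits, up to logarithms.

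### 4.2 Auctions with Discrete Bids

Problem (1) also covers discrete bids, as in the Swiss reserve market studied by Karaca et al. (2019). Assumption 1 then fails and marginal prices need not exist. The bidder sees her allocation, her payment and the announcement.

**Proposition 2.** *Let $T$ be large and $K\ge T^2+\beta T$. For every rule of rate $\beta$ and every bidding algorithm, some single-good pay-as-bid auction with utilities in $\{0,1\}$ has $\mathbb E[R_\ell(T)]\ge T/2$.*

The proof is also in Appendix B.

## 5. Conclusion

We determined how the achievable regret in a convex auction depends on the length of the public announcement. One bit per round essentially replaces full information for one or two goods. From three goods on, polynomially many bits per round are needed, and random pieces of the price curve use them optimally.

Some cases remain open. We have no matching upper bound at $\beta=0$, no tight result for $q=1$ below one bit per round, and logarithmic gaps for $q\le2$. Our lower bound also requires large strategy sets, and it uses the feature of the model that a bidder submits only bids from her set.

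## Appendix A. Proof of Theorem 1

We start with a standard bound for multiplicative weights.

**Lemma 3.** *Let $(\mathcal F_i)$ be a filtration, and let $\tilde{\mathbf u}_i\in\mathbb R^K$ be $\mathcal F_{i+1}$-measurable with $\bar{\mathbf u}_i=\mathbb E[\tilde{\mathbf u}_i\mid\mathcal F_i]$. Suppose $\eta|\tilde{\mathbf u}_i[k]|\le1$ and $\mathbb E[\tilde{\mathbf u}_i[k]^2\mid\mathcal F_i]\le V$. If $\mathbf w_i[k]\propto\exp(\eta\sum_{i'<i}\tilde{\mathbf u}_{i'}[k])$, then*
$$
\mathbb E\max_k\sum_{i=1}^n(\bar{\mathbf u}_i[k]-\mathbf w_i\cdot\bar{\mathbf u}_i)\le\frac{2\log K}{\eta}+2\eta Vn.
$$

**Proof.** Applying $e^x\le1+x+x^2$, for $|x|\le1$, to the sum of the weights gives
$$
\max_k\sum_i(\tilde{\mathbf u}_i[k]-\mathbf w_i\cdot\tilde{\mathbf u}_i)\le\frac{\log K}\eta+\eta\sum_{i,k}\mathbf w_i[k]\tilde{\mathbf u}_i[k]^2.
$$
The same inequality gives $\mathbb E[e^{\eta(\bar{\mathbf u}_i[k]-\tilde{\mathbf u}_i[k])}\mid\mathcal F_i]\le e^{\eta^2V}$. Iterating, summing over $k$ and using Jensen's inequality yields
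$$
\mathbb E\max_k\sum_i(\bar{\mathbf u}_i[k]-\tilde{\mathbf u}_i[k])\le\frac{\log K}\eta+\eta Vn.
$$
Add the two bounds in expectation, using that $\mathbf w_i$ is $\mathcal F_i$-measurable. ∎

**Proof of Theorem 1.**

*Parameters.* For $\varepsilon\in[1/T,1/2]$, to be chosen below, put
$$
J=\lceil\log_2(1/\varepsilon)\rceil,\qquad h=\min\{J,\lceil q^{-1}\log_2(\beta+\log T)\rceil\}.
$$
By Lemma 2, a message has at most $C(\beta+\log T)$ bits, including the round index, $j$ and $W$. Any $B$ consecutive rounds carry at least $\beta B-1$ bits. So $B=\lceil C(1+\beta^{-1}\log T)\rceil$ suffices.

Let $\omega_j=2^{(j-h)q/2-j}$ and $\Omega=\sum_{j=h+1}^J\omega_j$. If $h=J$, take $\pi_h=1$. Otherwise take $\pi_h=1/2$ and $\pi_j=\omega_j/(2\Omega)$ for $j>h$. For $j>h$, Fact 1 gives
$$
(\Delta^k_j)^2/r_j\le C\omega_j\Omega,\qquad|\Delta^k_j|/r_j\le C2^j\omega_j\Omega\le C\Omega^2/\varepsilon.
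$$
The second moment of (6) is $\sum_j(\Delta^k_j)^2/r_j$. Hence, for a suitable $V=C(1+\Omega^2)$, it is at most $V$, and $|\tilde{\mathbf u}[k]|\le V/\varepsilon$. Take $\eta=\varepsilon/V$.

*Regret.* Condition on everything up to the end of block $i$, before the auctioneer's draw for that block. By Fact 1, the conditional mean of $\tilde{\mathbf u}_i[k]$ is within $C\varepsilon$ of the block average of $U_k(\lambda^k_t)$. Since bids are drawn afresh, the bidder's expected utility in a round $t$ of block $i$ is $\mathbb E\sum_k\mathbf w_i[k]U_k(\lambda_t^k)$.

Apply Lemma 3 separately to the odd and the even complete blocks. An incomplete block costs at most $CB$. We obtain
$$
\mathbb E[R_\ell(T)]\le C\big(T\varepsilon+BV\log K/\varepsilon\big). \tag{7}
$$
If $h=J$, then $\Omega=0$. If $h<J$, then $B2^{-hq}\le C/\beta$, so $B\Omega^2\le C\beta^{-1}\big(\sum_{j=1}^J2^{j(q/2-1)}\big)^2$. Therefore
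$$
BV\le\begin{cases}C(1+\beta^{-1}\log^qT),&q\le2,\\ C(1+\beta^{-1}\log T+\beta^{-1}\varepsilon^{2-q}),&q\ge3.\end{cases} \tag{8}
$$

*Near-duplicates.* Suppose $q\ge2$ and $\log K>H=\sqrt{\beta T}$. Choose $j$ with $H\le2^{jq}\le2^qH$. By (3), each graph $\{(-S_k(p),p):p\in[0,1]^q\}$ satisfies (2). By Lemma 2 with $h=j$, these graphs have at most $e^{CH}$ distinct level-$j$ roundings. The bidder keeps one bid for each rounding.

If $k$ and $k'$ share a rounding, then $|S_k-S_{k'}|\le C2^{-j}$ on $[0,1]^q$. Hence $|U_k-U_{k'}|\le C2^{-j}$ there, using (4) for pay-as-bid. Also $\rho_k(z^{k'})\le C2^{-j}$, so Lemma 1 gives $|\lambda^k_t-\lambda^{k'}_t|\le C2^{-j}$.

Discarding bids thus costs at most $CTH^{-1/q}=CT(H/(\beta T))^{1/q}$, which is within the claimed bounds. For $q\ge2$ we may therefore replace $\log K$ by $H$ in (7).

*Choice of $\varepsilon$.* Let $T\varepsilon$ be the expression in the theorem, without the factor $C$. Then $\varepsilon\ge T^{-1/2}$, and the claim is trivial if $\varepsilon>1/2$. For $q\le2$, (7) and (8) finish the proof.

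For $q\ge3$, put $x=H/(\beta T)\le T^{-1/4}$. Then $H/T\le\varepsilon^2$, $x\le\varepsilon^q$, and $x\log T\le Cx^{2/q}\le C\varepsilon^2$. By (8), $BVH/\varepsilon\le CT\varepsilon$. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 2

### B.1 A Search Game

Both proofs use a search form of lopsided set disjointness (Miltersen et al., 1998; Pătraşcu, 2011). We need a version in which the replies are limited in mutual information, so we prove it directly.

Let $K\ge T^2$, $8\le n\le K/4$ and $D=\lfloor(K-1)/n\rfloor$, so that $nD\ge K/2$. Let $\mathcal C$ be a set of $M=K^2$ words. The market holds $\theta\in\mathcal C^n$, and the bidder holds an array of words $\Sigma=(\sigma^{i,d})_{i\le n,\,d\le D}$.

In each of $T$ rounds, she submits either a label $(i,\sigma^{i,d})$ or the label "truthful". Her choice is a deterministic function of $\Sigma$ and the transcript so far. She then receives a reply from a finite set, whose law depends only on $\theta$ and the transcript, including the current label. Let $\Pi$ be the final transcript. A label $(i,\sigma)$ is a *match* if $\sigma=\theta_i$.

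Under $\mathbb P_0$, all entries of $\theta$ and $\Sigma$ are independent and uniform. The law $\mathbb P_i$ differs only in that $\theta_i=\sigma^{i,d}$ for a uniform $d$. Mutual informations refer to $\mathbb P_0$.

**Lemma 4.** *Let $K$ exceed an absolute constant, and suppose $I(\theta;\Pi\mid\Sigma)\le n\log K/64$. Then the expected number of rounds with a match under $\mathbb P_i$, averaged over $i$, is at most $T/2$.*

**Proof.** The probability of a transcript given $(\Sigma,\theta)$ is a function of $\Sigma$ times a function of $\theta$. So under $\mathbb P_0$, $\Sigma$ and $\theta$ remain independent given $\Pi$.

Let $\mu_i$ be the posterior law of $\theta_i$, and let $\nu_i$ be the average over $d$ of the posterior laws of $\sigma^{i,d}$. Since $d\mathbb P_i/d\mathbb P_0=\frac MD\sum_d\mathbf 1\{\sigma^{i,d}=\theta_i\}$, the likelihood ratio of the transcript is
$$
\Lambda_i=M\sum_{\sigma\in\mathcal C}\mu_i(\sigma)\nu_i(\sigma).
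$$

By independence, $I(\theta;\Pi)\le I(\theta;\Pi\mid\Sigma)$ and $I(\Sigma;\Pi)\le I(\Sigma;\Pi\mid\theta)$. Given $\theta$, only the labels carry information about $\Sigma$. So the last quantity is at most $T\log(nM+1)\le3T\log K$.

Let $\mathsf U$ be uniform on $\mathcal C$. Superadditivity of information over independent entries, and convexity of relative entropy, give
$$
\frac1n\sum_i\mathbb E_0\mathrm{KL}(\mu_i\|\mathsf U)\le\frac{\log K}{64},\qquad
\frac1n\sum_i\mathbb E_0\mathrm{KL}(\nu_i\|\mathsf U)\le\frac{3T\log K}{nD}\le\frac{6\log K}{\sqrt K}.
$$

Let $E_i=\{\sigma:M\mu_i(\sigma)>K^{1/8}\}$. From $x\log x\ge-1$ we get $\mu_i(E_i)\le8(1+\mathrm{KL}(\mu_i\|\mathsf U))/\log K$. Dropping $E_i$ from the sum defining $\Lambda_i$ gives
$$
\Lambda_i\ge1-\mu_i(E_i)-K^{1/8}\|\nu_i-\mathsf U\|_1.
$$
The total variation distance between the laws of $\Pi$ under $\mathbb P_i$ and $\mathbb P_0$ is $\mathbb E_0(1-\Lambda_i)_+$. By the inequalities of Pinsker and Jensen, its average over $i$ is at most
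$$
\frac18+\frac8{\log K}+K^{-1/8}\sqrt{12\log K}\le\frac14.
$$

Let $T_i$ count the rounds whose label has first entry $i$. As $\sum_iT_i\le T$, the average of $\mathbb E_iT_i$ is at most $T/n+T/4$. Under $\mathbb P_i$, a match with another first entry is available with probability at most $nD/M\le1/K$. The total is at most $T(1/8+1/4+1/K)\le T/2$. ∎

### B.2 A Convex Auction That Plays the Game

We perturb a market in which all bids earn the same profit, in the spirit of Kleinberg and Leighton (2003).

*Interpolation.* Take points $x_s$ at mutual distance at least $4\delta$, and vectors $d_s$ of norm at most $\zeta$. Fix a smooth function $\chi$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Put
$$
g(x)=\sum_s\chi\big((x-x_s)/\delta\big)\,d_s\cdot(x-x_s). \tag{9}
$$
Then $\nabla g=d_s$ within distance $\delta$ of $x_s$, and $g$ vanishes farther than $2\delta$ from all the points. Moreover, $|\nabla g|\le A\zeta$ and $\|\nabla^2g\|\le A\zeta/\delta$, where $A\ge1$ depends only on $q$.

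*Equal-profit prices.* Let $c_\ell(x)=|x|^2/2$ on $[0,1]^q$. For $a\in[2,3]$, let $\phi_a(x)=a/x+x/2$ on $[1/4,1]$, extended continuously with slope $-1$. Its slopes lie in $[-48,-1]$, and its values on $[-2,3]$ lie in $[1/2,15]$. For $a\in[2,3]^q$, define $\Phi_a$ coordinatewise. Then
$$
\Phi_a(x)\cdot x-c_\ell(x)=\|a\|_1\quad\text{for }x\in[1/4,1]^q. \tag{10}
$$

For $v\in[0,1]^q$, let $X(a,v)$ solve $\frac{17}2x+v=\Phi_a(x)$. In each coordinate this reads $8x^2+vx=a$, so $X\in[0.4,0.7]^q$. Implicit differentiation gives, in each coordinate,
$$
\tfrac1{13}\le\partial_aX\le\tfrac16,\qquad\tfrac1{19}\le-\partial_vX\le\tfrac1{16}. \tag{11}
$$

*Parameters.* Given integers $m\ge1$ and $n\ge(100A)^qm$, put
$$
\gamma=\tfrac14m^{-1/q},\qquad\kappa=\tfrac14n^{-1/q}\le\frac{\gamma}{100A},\qquad\alpha=\frac\kappa{400A},\qquad N=\Big\lfloor\frac\gamma{20\alpha}\Big\rfloor\ge10\Big(\frac nm\Big)^{1/q}.
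$$
Choose grid points $a^1,\dots,a^m\in[2,5/2]^q$ at mutual distance at least $\gamma$. Choose $v^1,\dots,v^n\in[1/4,3/4]^q$ at mutual distance at least $2\kappa$. Let $e_1$ be the first unit vector. The points $v^{i,s}=v^i+s\kappa e_1$, for $s\in\{0,1\}$, are at mutual distance at least $\kappa$. Write $a(j,\xi)=a^j+\xi\alpha e_1$ for $0\le\xi\le N$.

*The bids.* For $i\le n$ and $\sigma\in\{0,1\}^m$, apply (9) to the points $X(a^j,v^i)$ and the vectors $\sigma_j\kappa e_1$, with $\delta=\gamma/52$. The separation holds by (11), and $\|\nabla^2g\|\le1$, $|\nabla g|\le1/4$. So
$$
b^{i,\sigma}(x)=\tfrac{17}4|x|^2+v^i\cdot x+g(x)
$$
is an increasing, $1$-strongly convex bid on $[0,1]^q$.

By (11), the point $x=X(a(j,\xi),v^{i,\sigma_j})$ is within $N\alpha/6+\kappa/16<\gamma/52$ of $X(a^j,v^i)$. Hence, for $0\le\xi\le N$,
$$
\nabla b^{i,\sigma}(x)=\Phi_{a(j,\xi)}(x)\quad\text{at }x=X(a(j,\xi),v^{i,\sigma_j}). \tag{12}
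$$

*The market.* Fix $\theta\in(\{0,1\}^m)^n$ and a state $(j,\xi)$ with $j\le m$ and $0\le\xi<N$. Put
$$
a=a(j,\xi),\qquad a^{i,s}=a\big(j,\xi+\mathbf 1\{s=\theta_{i,j}\}\big),\qquad x^{i,s}=X(a^{i,s},v^{i,s}).
$$
By (11), the points $x^{i,s}$ are at mutual distance at least $\kappa/19-\alpha/6\ge\kappa/20$. Apply (9) to them with $\delta=\kappa/80$ and the vectors $\Phi_{a^{i,s}}(x^{i,s})-\Phi_a(x^{i,s})$, whose norms are at most $2.5\alpha$. The resulting $g$ has $\|\nabla^2g\|\le1/2$ and $|\nabla g|\le1/4$.

Thus $P=\Phi_a+\nabla g$ is the gradient of a strongly concave function $F$. It is $49$-Lipschitz, and its values on $[-2,3]^q$ lie in $(0,16)^q$.

Let $Q=(3,\dots,3)$ and $\mathbb S=\{s:s\ge Q\}$. The opponent bids $F(Q)-F(Q-z)$ on $[0,5]^q$, which is increasing and strongly convex. Given an injection $x\in[-1,2]^q$, the opponent must supply a positive amount of every good. All prices are then positive, all demand constraints bind, and $z=Q-x$ is interior. So the unique clearing price is $P(x)$.

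After all money is divided by $16$, Assumption 1 holds with $L=16+\sqrt q$. We ignore this constant factor below.

*The outcomes.* By (12), $\nabla b^{i,\sigma}=P$ at $x^{i,\sigma_j}$, so this point is the allocation of bid $(i,\sigma)$. By (10), its utility is
$$
\|a^j\|_1+\alpha\xi',\qquad\text{where }\xi'=\xi+\mathbf 1\{\sigma_j=\theta_{i,j}\}. \tag{13}
$$
The truthful bid is allocated its capacity $(1,\dots,1)$, where $P=\Phi_a$ exceeds its marginal cost. Its utility is (13) with $\xi'=\xi$. In all cases, the allocation, price and payment are functions of the submitted bid and $(j,\xi')$.

### B.3 Completing the Proofs

**Proof of Theorem 2.** For the bound $\sqrt T/C$, take $m=1$ and $n$ constant. Give the bidder the truthful bid, $b^{1,0}$ and $b^{1,1}$, and let $\theta_1$ be a fresh fair bit in each round. She collects the increment $\alpha$ in (13) at most $T/2$ times in expectation. The better fixed bid collects it $T/2+\Omega(\sqrt T)$ times in expectation.

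For the main bound, let $m=\lceil16\log K\rceil\le17\log K$. A Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. Greedy selection therefore gives a set $\mathcal C$ of $K^2$ words at mutual distance at least $m/4$.

Let $n=\lceil C_3\varepsilon_0^{-q}\rceil$ for a large constant $C_3$. The three terms of $\varepsilon_0$ give
$$
\beta T\le\frac{n\log K}{C_3},\qquad n\ge C_3\log K,\qquad T\Big(\frac mn\Big)^{2/q}\le\frac{17^2\,n\log K}{C_3}. \tag{14}
$$
In particular, $n\ge(100A)^qm$. Since $K\ge T^2+\beta T$, we have $\varepsilon_0^{-q}\le\max\{K/\log K,\sqrt K\log K\}$. So $n\le K/4$ once $T_0$ is large.

The strategy set consists of the truthful bid and the bids $b^{i,\sigma^{i,d}}$. The states $(j_t,\xi_t)$ are i.i.d. The index $j_t$ is uniform, and $\xi_t$ is independent of it with law $f(\xi)=\frac2N\sin^2(\pi\xi/N)$ on $\{0,\dots,N-1\}$.

Fix the coins of the bidder and the auctioneer; we average over them at the end. Let the reply in round $t$ consist of $(j_t,\xi'_t)$ and the published bits. The transcript and $\theta$ determine all submitted bids, including the opponent's, and hence determine the bits. So this is an instance of the search game.

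Given $\theta$, $\Sigma$, the past and $j_t$, the law of $\xi_t'$ is either $f$ or its shift $f_+=f(\cdot-1)$. Bounding relative entropy by $\chi^2$-divergence, each of these has relative entropy from $(f+f_+)/2$ at most
$$
\sum\frac{(f-f_+)^2}{2(f+f_+)}\le\sum\big(\sqrt f-\sqrt{f_+}\big)^2\le\frac{2\pi^2}{N^2}\le\Big(\frac mn\Big)^{2/q}.
$$
This bounds the conditional information about $\theta$ in $\xi'_t$. Given $\Sigma$ and the past, the label and $j_t$ carry none. The published bits carry at most $\beta T$ in total. By the chain rule and (14), for $C_3$ large,
$$
I(\theta;\Pi\mid\Sigma)\le\beta T+T(m/n)^{2/q}\le n\log K/64.
$$

Under $\mathbb P_i$, the bid $b^{i,\theta_i}$ is in the strategy set and collects the increment in every round. Since $j_t$ is fresh, any bid that is not a match misses the increment with conditional probability at least $1/4$. By Lemma 4, the expected regret averaged over $i$ is at least $\alpha T/8\ge T\varepsilon_0/C$. Some fixed $(\Sigma,\theta)$ attains at least this value. ∎

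**Proof of Proposition 2.** Take any set $\mathcal C$ of $K^2$ words, and $n=\max\{8,\lceil64(\beta+1)T/\log K\rceil\}$. For large $T$, we have $n\le K/4$. Assign distinct quantities $x_{i,\sigma}\in(0,1)$ to the labels.

The true cost is zero on $[0,1]$, and $\mathbb S=\{2\}$. Bid $(i,\sigma)$ offers exactly $x_{i,\sigma}$ for a payment of $1$. In every round, the opponent offers the quantity $1$ for free, any one of the quantities $2-x_{i,\theta_i}$ for a payment of $1$, or the quantity $2$ for a payment of $3$.

Bid $(i,\sigma)$ is accepted, and earns $1$, exactly when it is a match. The truthful bid is always allocated $1$ and earns $0$. Hence the bidder's own outcome carries at most one bit per round. With the coins fixed as before, $I(\theta;\Pi\mid\Sigma)\le(\beta+1)T\le n\log K/64$.

By Lemma 4, her expected total utility, averaged over $i$, is at most $T/2$. Under $\mathbb P_i$, the bid $(i,\theta_i)$ earns $T$. ∎
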